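\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Px}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FM}{\mathcal F^{\rm M}}
\newcommand{\FxM}{\mathbb F^{\rm M}}
\newcommand{\M}{{\rm M}}
\newcommand{\U}{\mathcal U}
\newcommand{\idc}{\mathbf 1}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\diag}{\operatorname{diag}}

\title{Risk-Sensitive Credit Portfolio Optimization\\ via a Risk-Adjusted Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
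We study the finite horizon credit portfolio problem of Bo, Liao and Yu, with risk sensitivity $\theta>0$, default contagion and a hidden non-explosive Markov chain on countably many states. We allow arbitrary drifts, arbitrary positive default intensities and any constant invertible volatility matrix. The associated quadratic BSDE with jumps has exactly one solution whose exponential is of class (D). We identify its Brownian integrand as the difference of two conditional means of the drift, one under the ordinary filter and one under a risk-adjusted filter. This formula, and the resulting optimal feedback, hold wherever the two means exist; a moment of order $1+\theta/2$ suffices. For bounded coefficients, the integrand is bounded by the diameter of the set of drifts, the constant is sharp, and the optimal strategy is bounded. If the intensities are also bounded away from zero, the value function is the unique classical solution, in a class with bounded derivatives, of the degenerate HJB system on $\ell^1$. In that case the optimal feedback is Lipschitz in the filter, and the loss from using a finite-state truncation is quadratic in the exit probability.
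\end{abstract}

\section{Introduction}

The risk-sensitive criterion rewards the growth of a portfolio and penalizes its fluctuations. Bielecki and Pliska~\cite{BP} develop it for dynamic asset management; Nagai and Peng~\cite{NP} allow unobserved factors; Bo, Liao and Yu~\cite{BLY19} treat default contagion with countably many observed regimes; Sun, Wang and Yan~\cite{SWY} add consumption in a credit market with finitely many observed regimes.

Our starting point is the work of Bo, Liao and Yu~\cite{BLY}, where the regimes are countable and hidden. For bounded coefficients and diagonal volatility, they prove that a quadratic BSDE with jumps has a unique solution $(Y,Z,V)$ in $\mathcal S^\infty\times\mathbb H^2_{\rm BMO}\times L^2$, and that it determines the optimal strategy \cite[Theorems 5.12 and 6.1, Proposition 6.2]{BLY}. The process $Z$ is constructed as a limit and is not identified. Consequently their strategy is not given in feedback form and is not shown to be bounded. They also point out that standard PDE methods do not handle the infinite-dimensional HJB system of the problem.

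Several related results are available. In general semimartingale markets, Kramkov and Schachermayer~\cite{KS} prove that an optimal strategy exists, and Nutz~\cite{Nutz} characterizes the value process as the minimal solution of a Bellman BSDE. These results do not identify $Z$. In complete markets without default, Sass and Haussmann~\cite{SH} express the strategy through Malliavin derivatives of the filter. When the unknown drift is constant in time, the strategy is a weighted average of Merton portfolios \cite{KZ,RB,BG}. For credit models with finitely many hidden regimes and a positive power utility, Capponi, et al.~\cite{CFP} and Bo and Capponi~\cite{BC} obtain generalized or Sobolev solutions of the HJB equations. Control problems for filtering equations are usually treated by viscosity solutions; see Gozzi and \'Swi\k{e}ch~\cite{GS}, and Confortola and Fuhrman~\cite{CF}, who discuss classical solutions in the finite-state, uniformly elliptic case. Here the market is incomplete, prices jump, and $n$ Brownian motions drive a filter that may have infinitely many coordinates.

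This paper strengthens the main results of \cite{BLY} in three ways.
\begin{itemize}
\item[(i)] We remove all bounds on the coefficients and allow correlated assets. The BSDE is then uniquely solvable among all $Y$ with $e^Y$ of class (D) (Theorem~\ref{thm:bsde}); this step relies on the ideas of \cite{KS,Nutz}. Our main result, Theorem~\ref{thm:main}, identifies the solution. It shows that
\[
\Sigma_{H(t)}Z(t)=\sum_k\big(\hat p_k(t)-p^\M_k(t)\big)\,b(k,H(t))
\]
wherever both means converge absolutely. Here $\Sigma_H$ is the covariance matrix of the surviving assets and $b$ is their excess pre-default drift. The vector $p^\M$ is the filter, and $\hat p$ is the filter under the measure tilted by the optimal terminal cost. We show that $\hat p$ is a continuous function of time, $p^\M$ and the default state, so the optimal strategy is a feedback.

\item[(ii)] For bounded coefficients we improve the BMO estimate on $Z$ to a pointwise bound with a sharp constant. The bound does not involve the horizon, the risk sensitivity, the generator or the number of regimes. The optimal strategy is bounded as well (Theorem~\ref{thm:bounds}).

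\item[(iii)] For bounded coefficients with intensities bounded away from zero, we solve the HJB system on $\ell^1$ in the classical sense of Definition~\ref{def:classical} (Theorem~\ref{thm:hjb}). No ellipticity and no bound on the jump rates of the chain is needed. We deduce that the feedback is Lipschitz, and that finite-state truncations give strategies that are optimal up to second order (Corollary~\ref{cor:trunc}).
\end{itemize}
The formula in (i) comes from testing optimality against strategies that misread the observed prices by a small drift. Such Cameron--Martin perturbations go back to Bismut~\cite{Bismut}. For (iii) we adapt the primal--dual expansion of Kramkov and S\^irbu~\cite{KSi}; see also \cite{LMZ,MS} for continuous markets. We prove that the second-order coefficient is continuous, which turns the expansion into a regularity result.

Section~\ref{sec:model} sets up the market, and Section~\ref{sec:filter} treats the filter and martingale representation. Sections~\ref{sec:control} and~\ref{sec:bsde} study the control problem and the BSDE. The feedback formula and the bounds are proved in Section~\ref{sec:opt}, and the HJB system is solved in Section~\ref{sec:hjb}. Three technical proofs are postponed to Appendix~\ref{app}.

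\section{The model}\label{sec:model}

Fix $T>0$ and $\theta>0$, and put $\gamma:=\theta/2$ and $\alpha:=1/(1+\gamma)$. The market consists of a bond with constant rate $r$ and $n$ defaultable assets, specified as follows.
\begin{itemize}
\item \emph{Hidden regime.} The process $I$ is a non-explosive Markov chain with right-continuous step paths in $S_I=\{1,\dots,m\}$, where $m\le\infty$. Its transition semigroup on $\ell^1=\ell^1(S_I)$ is written $p\mapsto pe^{hQ}$. The domain $\Dom(Q)$ of its generator is all of $\ell^1$ when the jump rates are bounded.

\item \emph{Defaults.} The default indicator $H$ takes values in $S_H=\{0,1\}^n$. For $z\in S_H$, let $A(z):=\{i:z_i=0\}$, and let $z^i$ be $z$ with its $i$-th entry set to $1$. The pair $(I,H)$ is a Markov chain whose two components never jump together. It moves from $(k,z)$ to $(k,z^i)$ at rate $\lambda_i(k,z)>0$ for $i\in A(z)$. The default times are $\tau_i$, with $\tau_i=0$ if $H_i(0)=1$.

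\item \emph{Prices.} Let $W$ be an $n$-dimensional Brownian motion independent of $(I,H)$. Let $\sigma$ be an invertible matrix, $\Sigma:=\sigma\sigma^\top$, and $\mu:S_I\to\R^n$. Set
\[
b_i(k,z):=(1-z_i)\big(\mu_i(k)+\lambda_i(k,z)-r\big),\qquad \bar W_i(t):=(\sigma W)_i(t\wedge\tau_i).
\]
The prices satisfy $d\tilde P_i=\tilde P_i(t-)(r\,dt+dR_i-dH_i)$, where
\begin{equation}\label{eq:R}
R(t):=\int_0^t b(I(s),H(s))\,ds+\bar W(t).
\end{equation}
\end{itemize}
The investor's filtration $\FxM=(\FM_t)$ is the augmented filtration of $(R,H)$. For diagonal $\sigma$ this is the model of \cite{BLY}. The following conditions are imposed only where we say so.
\begin{itemize}
\item[\bf(B)] The functions $\mu_i$ and $\lambda_i$ are bounded.
\item[\bf(B$_+$)] Condition (B) holds and $\inf_{i,k,z}\lambda_i(k,z)>0$.
\end{itemize}
The standing hypothesis of \cite{BLY} contains (B), and the proof of \cite[Lemma 5.3]{BLY} also uses the lower bound in (B$_+$). Both conditions hold when $m<\infty$.

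We write $\|p\|$ for the $\ell^1$ norm and $\mathcal P$ for the set of nonzero nonnegative vectors in $\ell^1$. For a function $g$ on $S_I$, we write $\langle p,g\rangle=\sum_kp_kg(k)$, and $gp$ is the coordinatewise product. In these expressions $b_i$ and $\lambda_i$ are evaluated at the current default state. Let $\bar z:=(1-z_i)_i$ and $\Sigma_z:=\diag(\bar z)\Sigma\diag(\bar z)$, and let $\Sigma_z^+$ be the pseudo-inverse.

Sums over assets run over the surviving ones, and the $i$-th component of an integrand is zero after $\tau_i$. In integrands, r.c.l.l.\ processes are evaluated at $t-$. Identities between integrands hold $dt\otimes d\Px$-a.e. Predictability refers to $\FxM$.

\section{Filter processes and martingale representation}\label{sec:filter}

We use a reference measure under which discounted prices are martingales. Under $\Px^*$, let the chain $I$, a Brownian motion $B$ with covariance $\Sigma$, and unit exponential times $\tau_i$, $i\in A(H(0))$, be independent, and let
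\[
R_i^*(t):=R_i(t)-t\wedge\tau_i=B_i(t\wedge\tau_i),\qquad \Upsilon_i^*(t):=H_i(t)-H_i(0)-t\wedge\tau_i .
\]
Then $R-H$ is a $\Px^*$-martingale, and $\Px^*$ restricted to $\FM_T$ depends only on $H(0)$. For predictable $c\ge0$,
\begin{equation}\label{eq:comp}
\Ex^*\big[c(\tau_i)\idc_{\{0<\tau_i\le T\}}\big]=\Ex^*\int_0^{T\wedge\tau_i}c(t)\,dt .
\end{equation}
In particular, a relation between predictable processes that holds at $\tau_i$ holds a.e.\ before $\tau_i$. For predictable $(y,\nu)$ with $\nu_i>0$ and $\int_0^T(|y|^2+\sum_i\nu_i)\,dt<\infty$, put
\[
\mathcal E(y,\nu):=\mathcal E\Big(\int (y-\bar H)^\top\Sigma_H^+\,dR^*+\sum_i\int(\nu_i-1)\,d\Upsilon_i^*\Big).
\]
If this process is a martingale, it defines a measure under which $R$ has drift $y$ and $H$ has intensity $\nu$. We call $(y,\nu)$ the \emph{characteristics} of that measure.

\begin{lemma}\label{lem:mrt}
Every $(\Px^*,\FxM)$-local martingale is a constant plus stochastic integrals against $R^*$ and $\Upsilon^*$. Every strictly positive one is a constant multiple of some $\mathcal E(y,\nu)$. If a sequence of martingales converges in $L^1(\Px^*)$ at time $T$, then their integrands converge in $dt\otimes d\Px^*$-measure.
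\end{lemma}

\begin{proof}
Fix $u\in\R^n$ and $\varphi_0:S_H\to\mathbb C$. Let $\varphi_t$ solve the linear system
\[
\dot\varphi_t(z)=-\tfrac12u^\top\Sigma_zu\,\varphi_t(z)+\sum_{i\in A(z)}\big(\varphi_t(z^i)-\varphi_t(z)\big).
\]
By It\^o's formula, the increments of $\exp(\sqrt{-1}\,u^\top R^*(t))\varphi_{t_1-t}(H(t))$ on $[0,t_1]$ are integrals against $R^*$ and $\Upsilon^*$ with bounded predictable integrands. Functions of the form $\exp(\sqrt{-1}\,u^\top x)\varphi(z)$ are closed under multiplication. Backward induction therefore represents every product of such functions of $(R^*,H)$ at finitely many times. These products are total in $L^2(\FM_T)$. By the It\^o isometry, all square integrable martingales are represented, and hence so are all local martingales \cite[Section III.4]{JS}. The second claim follows by representing the stochastic logarithm.

For the last claim, apply the inequality $\kappa\,\Px^*([M]_T^{1/2}>\kappa)\le3\Ex^*|M(T)|$ of \cite{Bur} to the difference from the limit. The quadratic variations tend to zero in probability. This gives convergence of the $dR^*$-integrands. For the jump integrands, apply \eqref{eq:comp} to the minimum of $1$ and their squared difference.
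\end{proof}

\begin{remark}
Correlated noises are considered in \cite[Remark 3.5]{BLY}. The argument there passes from equality of two measures on each of $n$ $\sigma$-fields to equality on their join, which does not follow in general. Lemma~\ref{lem:mrt} avoids this step.
\end{remark}

For a step path $\iota$ in $S_I$, let $\Lambda(\iota):=\mathcal E(b(\iota,H),\lambda(\iota,H))$. The path takes finitely many values on $[0,T]$, so $\Lambda(\iota)$ is a positive martingale. Girsanov's theorem, applied conditionally on $I$, shows that $d\Px=\Lambda_T(I)\,d\Px^*$ gives the law of $(I,R,H)$ in Section~\ref{sec:model}. Thus $\Px\sim\Px^*$ without any assumption on $\mu$ and $\lambda$.

Let $\mathbf E_k$ denote integration over the chain alone, started at $k$, and let $\mathbf E_p:=\sum_kp_k\mathbf E_k$ for $p\in\ell^1$. Define
\[
\rho_k(t):=\mathbf E_p\big[\Lambda_t(I)\idc_{\{I(t)=k\}}\big],\qquad L^p(t):=\mathbf E_p[\Lambda_t(I)],\qquad L^{(k)}(t):=\mathbf E_k[\Lambda_t(I)].
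\]
If $p$ is the law of $I(0)$, then $L:=L^p=\|\rho\|$ is the density process of $\Px$ on $\FxM$, and $p^\M:=\rho/L$ is the filter. By Lemma~\ref{lem:mrt}, $L=\mathcal E(b^\M,\lambda^\M)$ for a predictable pair $(b^\M,\lambda^\M)$. We show in Theorem~\ref{thm:main} that these are the usual filtered coefficients whenever the latter exist. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:paths}
For $p\in\mathcal P$, the paths of $\rho$ are a.s.\ r.c.l.l.\ in $\ell^1$ and bounded away from $0$. They are continuous except at default times, where $\rho(\tau_i)=\lambda_i(\cdot,H(\tau_i-))\rho(\tau_i-)$.
\end{lemma}

We call $U$ an \emph{It\^o process} if $dU=a\,dt+\zeta^\top dR+c^\top dH$ with predictable coefficients and $\int_0^T(|a|+|\zeta|^2)\,dt<\infty$ a.s. Its \emph{drift rate} under characteristics $(y,\nu)$ is $a+\zeta^\top y+c^\top\nu$. A positive It\^o process is a local martingale if and only if its drift rate vanishes. Indeed, $c_i\ge-U(t-)$, so a vanishing drift rate forces $\int_0^T|c_i|\nu_i\,dt<\infty$. The converse is uniqueness of the canonical decomposition.

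\section{Risk-sensitive control under partial information}\label{sec:control}

\begin{definition}
The admissible set $\U$ consists of all predictable $\pi$ with $\pi_i<1$, with $\pi_i=0$ after $\tau_i$, and with $\int_0^T|\pi|^2dt<\infty$ a.s. The discounted wealth $X^\pi$ solves $dX^\pi=X^\pi(t-)\pi^\top(dR-dH)$, $X^\pi(0)=1$.
\end{definition}

These are all the strictly positive self-financing wealth processes, and they form a convex set. No martingale condition is imposed. With initial capital $x_0$, the risk-sensitive criterion equals $\ln x_0+rT-\gamma^{-1}\ln\Ex[X^\pi(T)^{-\gamma}]$. For a horizon $s\le T$, $p\in\mathcal P$ and $H(0)=z$, we therefore define
\[
v(s,p,z):=\inf_{\pi\in\U}\Ex^*\big[L^p(s)X^\pi(s)^{-\gamma}\big]\le\|p\| .
\]
This function is homogeneous of degree one in $p$. For nonnegative $\xi\in L^1(\FM_T,\Px^*)$, let
\[
\Phi(\xi):=\inf_{\pi\in\U}\Ex^*\big[\xi X^\pi(T)^{-\gamma}\big].
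\]
Each $X^\pi$ is a $\Px^*$-supermartingale. By Jensen's inequality, trading after time $s$ is useless when $\xi$ is $\FM_s$-measurable. Hence $v(s,p,z)=\Phi(L^p(s))$. We will often use the following consequence of It\^o's formula: the ratio $x=X^{\pi'}/X^\pi$ satisfies
\begin{equation}\label{eq:ratio}
dx=x(t-)\sum_i(\pi_i'-\pi_i)\Big\{dR_i-(\Sigma\pi)_i\,dt-\frac{dH_i}{1-\pi_i}\Big\}.
\end{equation}

The next lemma collects facts from duality and stability theory (compare \cite{KS,Nutz,KaZ}) in the form we need.

\begin{lemma}\label{lem:static}
\begin{itemize}
\item[\rm(a)] We have $|\Phi(\xi)^\alpha-\Phi(\xi')^\alpha|\le(\Ex^*|\xi-\xi'|)^\alpha$. In particular, $v$ is continuous.
\item[\rm(b)] If $\xi>0$, then $\Phi(\xi)$ has a unique minimizer $\pi$. Write $X=X^\pi$ and
\[
K(t):=\Ex^*[\xi X(T)^{-\gamma}\mid\FM_t]=\Phi(\xi)\mathcal E(\hat b,\hat\lambda)_t,\qquad d\hat\Px:=\Phi(\xi)^{-1}K(T)\,d\Px^*.
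\]
Then, for $\pi'\in\U$, surviving $i$ and $F\ge0$,
\begin{gather}
\hat\Ex\big[X^{\pi'}(T)/X(T)\big]\le1,\label{eq:num}\\
\hat b_i=(\Sigma\pi)_i+\hat\lambda_i/(1-\pi_i),\label{eq:foc}\\
\hat\Ex[F]\le\big(\Ex^*[\xi F^{1+\gamma}]/\Phi(\xi)\big)^\alpha.\label{eq:holder}
\end{gather}
\item[\rm(c)] If $0<\xi_j\to\xi>0$ in $L^1(\Px^*)$, then $K^j(T)\to K(T)$ in $L^1(\Px^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Mixing two wealth processes with weights $\kappa$ and $1-\kappa$ gives
\[
\Phi(\xi_1+\xi_2)\le\kappa^{-\gamma}\Phi(\xi_1)+(1-\kappa)^{-\gamma}\Phi(\xi_2).
\]
Minimizing over $\kappa$ shows that $\Phi^\alpha$ is subadditive. It is also increasing, and $\Phi(\xi)\le\Ex^*\xi$. This proves the inequality. Moreover, $(s,p)\mapsto L^p(s)$ is continuous in $L^1(\Px^*)$.

(b) By \cite[Theorem 2.2]{KS}, expected utility is maximized by a nonnegative wealth process provided that an equivalent martingale measure exists, the value is finite, and the utility satisfies the Inada conditions and has asymptotic elasticity less than one. We apply this to the utility $1-x^{-\gamma}$, the semimartingale $R-H$ and the probability $\xi\,d\Px^*/\Ex^*\xi$. The optimal $X$ is a $\Px^*$-supermartingale with $X(T)>0$. Hence $X=X^\pi$ for some $\pi\in\U$. Differentiating the cost of $(1-\epsilon)X+\epsilon X^{\pi'}$ at $\epsilon=0+$, by monotone convergence, gives \eqref{eq:num}.

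Let $d_i$ be the left side of \eqref{eq:foc} minus the right side. Take
\[
\pi_i'=\pi_i+\tfrac12\min(1,1-\pi_i)\operatorname{sgn}(d_i).
\]
By \eqref{eq:ratio}, the ratio $x=X^{\pi'}/X$ is a $\hat\Px$-local martingale plus the increasing process $\int x\sum_i|\pi'_i-\pi_i||d_i|\,dt$. Follow $\pi'$ up to a localizing time and $\pi$ afterwards. Then \eqref{eq:num} forces $d=0$.

Consequently every ratio $X^{\pi'}/X$ is a $\hat\Px$-supermartingale. If $\pi'$ is also optimal, strict convexity makes the terminal value of this ratio equal to $1$. The ratio is then constant, so $\pi'=\pi$. Finally, \eqref{eq:num} with $\pi'=0$ reads $\Ex^*[\xi X(T)^{-1-\gamma}]\le\Phi(\xi)$, and H\"older's inequality gives \eqref{eq:holder}.

(c) The function $\psi(x)=\frac12+\frac12x^{-\gamma}-(\frac{1+x}2)^{-\gamma}$ is nonnegative, and it is bounded away from zero outside each neighborhood of $1$. Since $(X+X^j)/2$ is a wealth process,
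\[
\Ex^*\Big[(\xi\wedge\xi_j)X(T)^{-\gamma}\psi\big(X^j(T)/X(T)\big)\Big]\le\tfrac12\Phi(\xi)+\tfrac12\Phi(\xi_j)-\Phi(\xi\wedge\xi_j)\to0 .
\]
Thus $K^j(T)\to K(T)$ in probability. The means converge by (a), so Scheff\'e's lemma applies.
\end{proof}

Let $X$ be the optimal wealth for the data $(s,p,z)$. We define a probability vector $\hat p(s,p,z)$ by
\begin{equation}\label{eq:phat}
\hat p_k(s,p,z):=\frac{p_k\,\Ex^*[L^{(k)}(s)X(s)^{-\gamma}]}{v(s,p,z)}=\hat\Ex\Big[\frac{p_kL^{(k)}(s)}{L^p(s)}\Big].
\end{equation}
It reweights each initial regime by the expected cost of the optimal strategy in that regime. Each coordinate is continuous in $(s,p)$ by Lemma~\ref{lem:static}(c). The coordinates sum to one, so $\hat p$ is continuous in $\ell^1$.

Now fix an initial law $p$ and a default state $z$. Let $\pi^*,X^*,K,\hat b,\hat\lambda$ correspond to $\xi=L(T)$. Extend $\hat\Px$ to events involving $I$ by $d\hat\Px=X^*(T)^{-\gamma}d\Px/v(T,p,z)$. The proof of \eqref{eq:holder} gives
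\begin{equation}\label{eq:holder2}
\hat\Ex[F]\le\big(\Ex[F^{1+\gamma}]/v(T,p,z)\big)^\alpha
\end{equation}
for every $F\ge0$, observable or not. We call $\hat p(t):=\hat p(T-t,p^\M(t),H(t))$ the \emph{risk-adjusted filter}. The name is justified by the following result.

\begin{proposition}\label{prop:dpp}
For each $t$, a.s.,
\[
K(t)X^*(t)^\gamma=v(T-t,\rho(t),H(t)),\qquad \hat\Px(I(t)=k\mid\FM_t)=\hat p_k(t).
\]
The two sides of the first identity are indistinguishable.
\end{proposition}

\begin{proof}
Given $\FM_t$, the path $(R(t+\cdot)-R(t),H(t+\cdot))$ has the reference law started from $H(t)$. By the Markov property of $I$, $L(T)$ equals $L^{\rho(t)}(T-t)$ evaluated on that path. Thus
\[
U(t):=K(t)X^*(t)^\gamma=\Ex^*\big[L(T)(X^*(T)/X^*(t))^{-\gamma}\mid\FM_t\big]
\]
is the cost, for the data $(T-t,\rho(t),H(t))$, of the strategy obtained from $\pi^*$ by freezing the past. Hence $U(t)\ge v(T-t,\rho(t),H(t))$.

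For the converse, note that wealth processes of the form $\kappa+(1-\kappa)X^\pi$, $0<\kappa<1$, suffice in the infimum defining $v$. Their costs are continuous in $p$. Since $\ell^1$ is separable, countably many of them give $v(T-t,\cdot,z')$ for every $z'$. Suppose the inequality were strict with positive probability. Then one of these strategies would beat $\pi^*$ on an $\FM_t$-event of positive probability, and switching to it on that event would contradict optimality. So equality holds. Both sides are r.c.l.l.\ by Lemmas~\ref{lem:paths} and~\ref{lem:static}(a).

It follows that the frozen strategy is a.s.\ the optimal one for $(T-t,\rho(t),H(t))$. Bayes' formula and \eqref{eq:phat} now give the second identity.
\end{proof}

\section{Quadratic BSDE with jumps}\label{sec:bsde}

For $y\in\R^{A(z)}$, $\nu\in(0,\infty)^{A(z)}$ and $\pi\in(-\infty,1)^{A(z)}$, set
\[
g_z(\pi;y,\nu):=\frac{\gamma(1+\gamma)}2\pi^\top\Sigma\pi-\gamma\pi^\top y+\sum_i\nu_i\big((1-\pi_i)^{-\gamma}-1\big).
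\]
This function is strictly convex in $\pi$ and tends to $+\infty$ at the boundary and at infinity. Let $G_z(y,\nu)$ be its minimum. The minimizer $\Pi_z(y,\nu)$ is the unique solution of
\begin{equation}\label{eq:Pi}
(1+\gamma)(\Sigma\pi)_i+\nu_i(1-\pi_i)^{-1-\gamma}=y_i,\qquad i\in A(z).
\end{equation}
It is smooth in $(y,\nu)$ by the implicit function theorem. We consider the BSDE
\begin{equation}\label{eq:bsde}
dY=f(t,Z,V)\,dt+Z^\top dR+V^\top dH,\qquad Y(T)=0,
\end{equation}
with driver
\[
f(t,Z,V):=-\tfrac12Z^\top\Sigma Z-Z^\top b^\M-\sum_i\lambda_i^\M(e^{V_i}-1)-G_H\big(b^\M+\Sigma_HZ,\lambda^\M e^V\big).
\]
A solution is any It\^o process satisfying \eqref{eq:bsde}; no moments of $Z$ or $V$ are required. For diagonal $\sigma$, \eqref{eq:bsde} is the BSDE of \cite[Section 4]{BLY}, whose unknown is $(Y-r\gamma(T-t),\sigma Z,V)$.

\begin{lemma}\label{lem:drift}
Let $dY=a\,dt+Z^\top dR+V^\top dH$ be an It\^o process. Put $U:=Le^Y$, $y:=b^\M+\Sigma_HZ$ and $\nu:=\lambda^\M e^V$. The $dR$- and $dH_i$-coefficients of $U$ are $U(t-)\Sigma_H^+(y-\bar H)$ and $U(t-)(\nu_i-1)$. For $\pi\in\U$, the $\Px^*$-drift rate of $U(X^\pi)^{-\gamma}$ is
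\[
U(X^\pi)^{-\gamma}\big\{a-f(t,Z,V)+g_H(\pi;y,\nu)-G_H(y,\nu)\big\}.
\]
In particular, $a=f(t,Z,V)$ if and only if $U$ has $\Px^*$-drift rate $-UG_H(y,\nu)$.
\end{lemma}

\begin{proof}
The coefficients follow from the product rule. The $\Px^*$-drift rate of $Le^Y(X^\pi)^{-\gamma}$ is $L$ times the $\Px$-drift rate of $e^Y(X^\pi)^{-\gamma}$. By It\^o's formula the latter is $e^Y(X^\pi)^{-\gamma}$ times
\[
a+\tfrac12(Z-\gamma\pi)^\top\Sigma(Z-\gamma\pi)+\tfrac\gamma2\pi^\top\Sigma\pi+(Z-\gamma\pi)^\top b^\M+\sum_i\lambda_i^\M\big(e^{V_i}(1-\pi_i)^{-\gamma}-1\big).
\]
Expanding gives the stated expression. The last claim is the case $\pi=0$.
\end{proof}

The existence part of the next theorem is an instance of the Bellman equation of Nutz~\cite{Nutz}. The uniqueness part combines his verification by deflators with H\"older's inequality.

\begin{theorem}\label{thm:bsde}
BSDE \eqref{eq:bsde} has exactly one solution for which $e^Y$ is of class {\rm(D)} under $\Px$. It satisfies
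\[
Y(t)=\ln v(T-t,p^\M(t),H(t))\le0,
\]
and the unique optimal strategy in $\U$ is $\pi^*=\Pi_H(b^\M+\Sigma_HZ,\lambda^\M e^V)$.
\end{theorem}

\begin{proof}
\emph{Existence.} Put $Y:=\ln K-\ln L+\gamma\ln X^*$. By Proposition~\ref{prop:dpp}, $Y$ has the stated form. It is an It\^o process with
\begin{equation}\label{eq:ynu}
y=b^\M+\Sigma_HZ=\hat b+\gamma\Sigma_H\pi^*,\qquad \nu_i=\lambda_i^\M e^{V_i}=\hat\lambda_i(1-\pi_i^*)^\gamma .
\end{equation}
With these substitutions, \eqref{eq:foc} becomes \eqref{eq:Pi}, so $\pi^*=\Pi_H(y,\nu)$. Since $Le^Y(X^*)^{-\gamma}=K$ is a $\Px^*$-martingale, Lemma~\ref{lem:drift} gives \eqref{eq:bsde}.

\emph{Uniqueness.} Let $(Y,Z,V)$ be a solution with $e^Y$ of class (D). Define $(y,\nu)$ as in Lemma~\ref{lem:drift}, and let $\check\pi:=\Pi_H(y,\nu)$. The definition of $f$ gives
\[
\frac{\gamma(1+\gamma)}2\check\pi^\top\Sigma\check\pi-\gamma\check\pi^\top y\le-f-\tfrac12Z^\top\Sigma Z-Z^\top b^\M+\sum_i\lambda_i^\M .
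\]
The right side and $|y|^2$ are a.s.\ integrable in time, so $\check\pi\in\U$. Write $\check X=X^{\check\pi}$ and $\Gamma:=e^Y\check X^{-\gamma}$. By Lemma~\ref{lem:drift}, $L\Gamma$ is a $\Px^*$-local martingale. It equals $e^{Y(0)}\mathcal E(\check b,\check\lambda)$, where $\check b=y-\gamma\Sigma_H\check\pi$ and $\check\lambda_i=\nu_i(1-\check\pi_i)^{-\gamma}$.

By \eqref{eq:Pi}, the triple $(\check b,\check\lambda,\check\pi)$ satisfies \eqref{eq:foc}. By \eqref{eq:ratio}, $L\Gamma X^\pi/\check X$ then has zero $\Px^*$-drift rate for every $\pi\in\U$. Hence $\Gamma X^\pi/\check X$ is a $\Px$-supermartingale.

Now $\Gamma=(e^Y)^\alpha(\Gamma/\check X)^{1-\alpha}$. For a stopping time $\varsigma\le T$ and an event $E$, H\"older's inequality gives
\[
\Ex[\Gamma(\varsigma)\idc_E]\le\Ex[e^{Y(\varsigma)}\idc_E]^\alpha\,e^{(1-\alpha)Y(0)} .
\]
So $\Gamma$ is of class (D) and is a $\Px$-martingale. Therefore
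\[
\Ex[\check X(T)^{-1-\gamma}X^\pi(T)]\le e^{Y(0)}=\Ex[\check X(T)^{-\gamma}],\qquad\pi\in\U .
\]
By convexity of $x^{-\gamma}$, $\check\pi$ is optimal. Thus $\check\pi=\pi^*$ and $L\Gamma=K$. This determines $Y$, and hence $Z$ and $V$.
\end{proof}

The admissible class of \cite{BLY} is the subset of $\U$ on which a certain stochastic exponential is a martingale. For $\pi^*$, that exponential is the density process of $\hat\Px$ with respect to the reference measure used there. Hence $\pi^*$ is also the optimal strategy of \cite{BLY} under their hypotheses.

\section{Optimal investment strategy}\label{sec:opt}

We now identify $Z$ and $V$. Whenever $\lambda_ip\in\ell^1$, define
\[
\nu_i(s,p,z):=v(s,\lambda_ip,z^i)/v(s,p,z).
\]

\begin{theorem}\label{thm:main}
Let $(Y,Z,V)$ be the solution in Theorem~\ref{thm:bsde}. No bounds on $\mu$ or $\lambda$ are assumed.
\begin{itemize}
\item[\rm(a)] Almost everywhere before $\tau_i$, we have $\lambda_i^\M=\langle p^\M,\lambda_i\rangle<\infty$ and $\lambda_i^\M e^{V_i}=\nu_i(T-t,p^\M,H)$.
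\item[\rm(b)] Almost everywhere on the set $\{\langle p^\M(t)+\hat p(t),|b|\rangle<\infty\}$, we have $b^\M=\langle p^\M,b\rangle$ and
\begin{align}
\Sigma_{H(t)}Z(t)&=\sum_{k\in S_I}\big(\hat p_k(t)-p_k^\M(t)\big)b(k,H(t)),\label{eq:Z}\\
\pi^*(t)&=\Pi_{H(t)}\big(\langle\hat p(t),b\rangle,\ \nu(T-t,p^\M(t),H(t))\big).\label{eq:feedback}
\end{align}
\item[\rm(c)] The set in {\rm(b)} has full measure if $\Ex|b(I(t),H(t))|^{1+\gamma}<\infty$ for a.e.\ $t$.
\end{itemize}
\end{theorem}

\begin{proof}
At $\tau_i$, the processes $L$ and $Le^Y$ are multiplied by $\lambda_i^\M$ and $\lambda_i^\M e^{V_i}$, respectively. They also equal $\|\rho(t)\|$ and $v(T-t,\rho(t),H(t))$. So (a) follows from Lemma~\ref{lem:paths}, the continuity of $v$, and \eqref{eq:comp}. Part (c) follows from \eqref{eq:holder2} and Proposition~\ref{prop:dpp}. We prove (b) in three steps.

\emph{Step 1: exponential moments.} Let $\Xi:=\int_0^T\pi^{*\top}\Sigma\pi^*dt$. Since $1-x/2\ge\sqrt{1-x}$ for $x<1$, we have
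\[
X^{\pi^*/2}(T)\ge X^*(T)^{1/2}e^{\Xi/8}.
\]
By \eqref{eq:num}, $\hat\Ex[X^*(T)^{-1/2}e^{\Xi/8}]\le1$. Also $\hat\Ex[X^*(T)^\gamma]=1/v(T,p,z)$. H\"older's inequality with weights $\kappa=2\gamma/(1+2\gamma)$ and $1-\kappa$ gives $\hat\Ex[e^{\kappa\Xi/8}]<\infty$. Hence $\int_0^T|\pi^*|\,dt$ has all exponential moments under $\hat\Px$. By \eqref{eq:holder2}, so does $\int_0^T\phi^\top d\bar W$ for every bounded predictable $\phi$.

\emph{Step 2: shifting the observation.} We claim that, for every bounded predictable $\phi$,
\begin{equation}\label{eq:key}
\hat\Ex[N_\phi]=0,\qquad\text{where } N_\phi:=\int_0^T\phi^\top\big(d\bar W+\gamma\Sigma_H\pi^*dt\big).
\end{equation}
First let $\phi=\zeta\idc_{(t_1,t_2]}$, where $\zeta$ is a bounded function of the observed path up to $t_1$. On the space of observed paths, define
\[
\mathcal T_\epsilon(R,H):=\Big(R-\epsilon\int_0^\cdot\Sigma_H\phi\,dt,\ H\Big).
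\]
This map is non-anticipating and leaves $\zeta$ unchanged. Recall that $W$ is independent of $(I,H)$ under $\Px$. We may therefore apply the Cameron--Martin formula conditionally on $(I,H)$ and the path up to $t_1$. For $\FM_T$-measurable $F\ge0$, it gives
\begin{equation}\label{eq:CM}
\Ex[F\circ\mathcal T_\epsilon]=\Ex\Big[F\exp\Big(-\epsilon\int_0^T\phi^\top d\bar W-\frac{\epsilon^2}2\int_0^T\phi^\top\Sigma_H\phi\,dt\Big)\Big].
\end{equation}
In particular, $\mathcal T_\epsilon$ preserves null sets, and $\pi^\epsilon:=\pi^*\circ\mathcal T_\epsilon$ belongs to $\U$. The wealth of $\pi^\epsilon$ is earned on the true returns $dR=d(R\circ\mathcal T_\epsilon)+\epsilon\Sigma_H\phi\,dt$. Therefore
\[
X^{\pi^\epsilon}(T)=\Big\{X^*(T)\exp\Big(\epsilon\int_0^T\phi^\top\Sigma_H\pi^*dt\Big)\Big\}\circ\mathcal T_\epsilon .
\]
By \eqref{eq:CM} and the optimality of $\pi^*$, for all real $\epsilon$,
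\[
1\le\frac{\Ex[X^{\pi^\epsilon}(T)^{-\gamma}]}{v(T,p,z)}=\hat\Ex\Big[\exp\Big(-\epsilon N_\phi-\frac{\epsilon^2}2\int_0^T\phi^\top\Sigma_H\phi\,dt\Big)\Big].
\]
Equality holds at $\epsilon=0$. Step 1 permits differentiation under the expectation, which gives \eqref{eq:key} for this $\phi$.

The bounded predictable processes satisfying \eqref{eq:key} form a vector space. This space is closed under bounded pointwise limits, by \eqref{eq:holder2}, the BDG inequality and Step 1. The monotone class theorem proves the claim.

\emph{Step 3: projection.} Take $\phi$ bounded and predictable, vanishing where $\langle\hat p,|b|\rangle=\infty$, and such that $|\phi|(|\hat b|+\langle\hat p,|b|\rangle)$ is bounded. The drift of $R$ under $(\hat\Px,\FxM)$ is $\hat b$. By Proposition~\ref{prop:dpp}, $\hat p(t)$ is the $\hat\Px$-conditional law of $I(t)$. Substituting \eqref{eq:R} into \eqref{eq:key} thus gives
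\[
\hat\Ex\int_0^T\phi^\top\big(\hat b-\langle\hat p,b\rangle+\gamma\Sigma_H\pi^*\big)\,dt=0 .
\]
Together with \eqref{eq:ynu}, this shows that $b^\M+\Sigma_HZ=\langle\hat p,b\rangle$ wherever $\langle\hat p,|b|\rangle<\infty$. The same argument under $\Px$, where $\Ex\int_0^T\phi^\top d\bar W=0$, shows that $b^\M=\langle p^\M,b\rangle$ wherever $\langle p^\M,|b|\rangle<\infty$. This proves \eqref{eq:Z}. Theorem~\ref{thm:bsde} and part (a) then give \eqref{eq:feedback}.
\end{proof}

From now on, constants $c,C>0$ may depend on $n,r,\theta,\sigma,T$ and on the bounds in (B) or (B$_+$). They never depend on $m$, $Q$ or the initial law.

\begin{theorem}\label{thm:bounds}
Assume {\rm(B)}. Then, almost everywhere,
\begin{equation}\label{eq:diam}
Z^\top\Sigma Z\le\sup_{k,l\in S_I}\big(b(k,H)-b(l,H)\big)^\top\Sigma_H^+\big(b(k,H)-b(l,H)\big).
\end{equation}
The right side cannot be multiplied by any universal constant smaller than $1$. Moreover,
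\[
c\|p\|\le v(s,p,z)\le\|p\|,\qquad |Y|+|V|+|\pi^*|\le C .
\]
Under {\rm(B$_+$)}, we also have $1-\pi_i^*\ge c$, and these constants can be chosen independent of $T$.
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, $\Sigma_HZ=\sum_{k,l}\hat p_kp^\M_l\,(b(k,H)-b(l,H))$. Convexity gives \eqref{eq:diam}.

Let $\|p\|=1$. Since $\Ex^*X^\pi(s)\le1$, the inequalities of H\"older and Jensen give
\[
v(s,p,z)^\alpha\ge\Ex^*[L^p(s)^\alpha]\ge\inf_\iota\Ex^*[\Lambda_s(\iota)^\alpha].
\]
Let $E$ be the event that no default occurs in $(0,s]$. Then $\Px^*(E)\ge e^{-nT}$. Under (B) we have $\Ex^*[\ln\Lambda_s(\iota)\mid E]\ge-C$ for all $\iota$, because $E$ is independent of $B$. Another use of Jensen's inequality yields $v\ge c$. Under (B$_+$) and for $s\ge1$, use instead the event that all assets have defaulted by time $1$. On this event $\Lambda$ is constant after time $1$, so $c$ does not depend on $T$.

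The bound on $Y$ follows. By Theorem~\ref{thm:main}(a), $V_i$ is a difference of two values of $\ln v$ at probability vectors, so it is bounded too. The inequality $g_z(\Pi_z;y,\nu)\le g_z(0;y,\nu)=0$ gives $|\Pi_z(y,\nu)|^2\le C(|y|^2+\sum_i\nu_i)$, which bounds $\pi^*$. Under (B$_+$) we have $\nu_i\ge c$, and \eqref{eq:Pi} bounds $(1-\pi_i^*)^{-1}$.

For sharpness, take $n=1$, $\sigma=1$, $m=2$, $Q=0$, $\mu(1)=r$, $\mu(2)=r+1$ and $\lambda\equiv T^{-2}$. Before default, the right side of \eqref{eq:diam} equals $1$. Fix $p_1\in(0,1)$. In regime $1$ the discounted price is a martingale, so every strategy costs at least $1$. By \eqref{eq:phat}, $\hat p_1(T,p,0)\ge p_1/v(T,p,0)$.

In regime $2$ the discounted price at time $T$ tends to infinity in probability as $T\to\infty$. Buying the asset with a fraction $\kappa$ of the initial capital and holding it gives
\[
\limsup_{T\to\infty}v(T,p,0)\le p_1(1-\kappa)^{-\gamma}.
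\]
Letting $\kappa\downarrow0$, we obtain $\hat p_1(T,p,0)\to1$. The right side of \eqref{eq:Z} is continuous at $t=0$, and its value there tends to $-p_2$. Finally, $p_2$ may be taken arbitrarily close to $1$.
\end{proof}

\section{The HJB system}\label{sec:hjb}

We begin with a second-order expansion of $\Phi$, following the method of \cite{KSi}. The proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:second}
For each positive $\xi\in L^1(\Px^*)$ there is a quadratic form $\mathcal Q_\xi$ on $L^2(\FM_T,\hat\Px)$, with $0\le\mathcal Q_\xi(\eta)\le\hat\Ex[\eta^2]$, that has the following properties.
\begin{itemize}
\item[\rm(a)] For bounded $\eta$, as $\epsilon\to0$,
\[
\Phi(\xi(1+\epsilon\eta))=\Phi(\xi)\Big\{1+\epsilon\hat\Ex[\eta]-\frac{\gamma\alpha}2\epsilon^2\mathcal Q_\xi(\eta)\Big\}+o(\epsilon^2).
\]
\item[\rm(b)] Suppose $0<\xi_j\to\xi$ in $L^1(\Px^*)$, $\eta_j\to\eta$ in probability, and $\sup_j\hat\Ex^j|\eta_j|^3<\infty$. Then $\hat\Ex^j[\eta_j]\to\hat\Ex[\eta]$ and $\mathcal Q_{\xi_j}(\eta_j)\to\mathcal Q_\xi(\eta)$.
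\item[\rm(c)] For positive $\xi_0,\xi_1\in L^1(\Px^*)$, put $\xi_\epsilon:=\xi_0+\epsilon(\xi_1-\xi_0)$ and $\eta_\epsilon:=(\xi_1-\xi_0)/\xi_\epsilon$. Then $\epsilon\mapsto\Phi(\xi_\epsilon)$ is $C^2$ on $(0,1)$. Its first two derivatives are $\Phi(\xi_\epsilon)\hat\Ex^\epsilon[\eta_\epsilon]$ and $-\gamma\alpha\Phi(\xi_\epsilon)\mathcal Q_{\xi_\epsilon}(\eta_\epsilon)$.
\end{itemize}
\end{lemma}

For the rest of this section we assume (B$_+$). Then, for every $j\ge1$,
\begin{equation}\label{eq:mom}
\sup_\iota\Ex^*\Big[\sup_{t\le T}\big(\Lambda_t(\iota)^j+\Lambda_t(\iota)^{-j}\big)\Big]\le C_j .
\end{equation}

Let $\mathcal C$ be the class of functions $w:[0,T]\times\mathcal P\times S_H\to(0,\infty)$ that are homogeneous of degree one in $p$ and admit linear forms $Dw(s,p,z)$ and symmetric bilinear forms $D^2w(s,p,z)$ on $\ell^1$ with these properties:
\begin{itemize}
\item[(C1)] $w$, $Dw[\delta]$ and $D^2w[\delta,\delta']$ are jointly continuous in $(s,p,\delta,\delta')$.
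\item[(C2)] For some $C_w$, we have $w\le C_w\|p\|$, $|Dw[\delta]|\le C_w\|\delta\|$ and $|D^2w[\delta,\delta']|\le C_w\|\delta\|\|\delta'\|/\|p\|$.
\item[(C3)] For $p,p'\in\mathcal P$ and $\delta=p'-p$, the function $\epsilon\mapsto w(s,p+\epsilon\delta,z)$ is $C^2$ on $(0,1)$, with derivatives $Dw[\delta]$ and $D^2w[\delta,\delta]$.
\end{itemize}
By polarization, such a $w$ is $C^2$ on each open orthant of vectors with a fixed finite support. Passing to the limit from these orthants gives Euler's identities
\[
Dw(s,p,z)[p]=w(s,p,z),\qquad D^2w(s,p,z)[p,\cdot\,]=0.
\]
It also shows that $Dw$ is Lipschitz in $p$ on $\{\|p\|=1\}$, with constant $C_w$.

For $w\in\mathcal C$ put $y_i^w:=Dw[b_ip]/w$ and $\nu_i^w:=w(s,\lambda_ip,z^i)/w$. Define $\mathcal Gw:=w\,G_z(y^w,\nu^w)$. For $h\ge0$, define
\begin{align*}
\mathcal A_hw(s,p,z):={}&\frac12\sum_{i,j}(\Sigma_z^+)_{ij}\,D^2w(s,pe^{hQ},z)\big[(b_ip)e^{hQ},(b_jp)e^{hQ}\big]\\
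&+\sum_i\Big\{w\big(s,(\lambda_ip)e^{hQ},z^i\big)-Dw(s,pe^{hQ},z)\big[(\lambda_ip)e^{hQ}\big]\Big\}.
\end{align*}
Both expressions are continuous in all their arguments. With $s$ denoting the time to maturity, the HJB system is
\begin{equation}\label{eq:hjb}
\partial_sw=Dw[pQ]+\mathcal A_0w+\mathcal Gw,\qquad w(0,p,z)=\|p\| .
\end{equation}

\begin{definition}\label{def:classical}
A \emph{classical solution} of \eqref{eq:hjb} is a function $w\in\mathcal C$ such that, for every $p\in\mathcal P\cap\Dom(Q)$ and every $z$, the map $s\mapsto w(s,p,z)$ is $C^1$ on $[0,T]$ and \eqref{eq:hjb} holds.
\end{definition}

Since $Q$ may be unbounded, we use a mild form of It\^o's formula, in the spirit of \cite{DJR}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ito}
Let $w\in\mathcal C$ and fix $s,u\in[0,T]$. For $t\le u$, write $h=u-t$ and $\varrho(t):=\rho(t)e^{hQ}$. Then
\begin{align*}
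dw(s,\varrho,H)={}&\mathcal A_hw(s,\rho,H)\,dt+\sum_{i,j}(\Sigma_H^+)_{ij}\,Dw(s,\varrho,H)\big[((b_i-1)\rho)e^{hQ}\big]\,dR_j^*\\
&+\sum_i\big\{w(s,(\lambda_i\rho)e^{hQ},H^i)-w(s,\varrho,H)\big\}\,d\Upsilon_i^* .
\end{align*}
All the integrands are bounded by a constant multiple of $L^p$.
\end{lemma}

\begin{theorem}\label{thm:hjb}
Assume {\rm(B$_+$)}. The value function $v$ is the unique classical solution of \eqref{eq:hjb}, and $C_v\le C$. The optimal strategy is $\pi^*(t)=\mathbf u(T-t,p^\M(t-),H(t-))$, where $\mathbf u:=\Pi_z(y^v,\nu^v)$ is continuous and
\[
|\mathbf u(s,p,z)-\mathbf u(s,p',z)|\le C\|p-p'\|\qquad\text{for all probability vectors }p,p' .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $v\in\mathcal C$.} Take $\xi=L^p(s)$. For $\delta\in\ell^1$, put $\eta^\delta:=L^\delta(s)/L^p(s)$. By \eqref{eq:mom} and the inequalities of Minkowski and Jensen, the $L^j(\Px^*)$-norms of $L^\delta(s)$ and $1/L^p(s)$ are at most $C_j\|\delta\|$ and $C_j/\|p\|$. With \eqref{eq:holder} and $v\ge c\|p\|$, this gives
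\[
\hat\Ex|\eta^\delta|^3\le C\|\delta\|^3/\|p\|^3 .
\]
Define $Dv[\delta]:=v\,\hat\Ex[\eta^\delta]$. Define $D^2v$ by polarizing $D^2v[\delta,\delta]:=-\gamma\alpha v\,\mathcal Q_\xi(\eta^\delta)$. Then (C2) holds with $C_v\le C$. Lemma~\ref{lem:second}(b) gives (C1), and Lemma~\ref{lem:second}(c) gives (C3).

\emph{Step 2: the feedback.} By \eqref{eq:phat}, $Dv[b_ip]=v\,\langle\hat p(s,p,z),b_i\rangle$. Thus $\mathbf u$ is the feedback in \eqref{eq:feedback}. On probability vectors, $v$ and $Dv$ are Lipschitz and $v\ge c$. Hence $(y^v,\nu^v)$ is Lipschitz in $p$, and it takes values in a fixed compact box inside $\R^{A(z)}\times(0,\infty)^{A(z)}$. Since $\Pi_z$ is smooth, the Lipschitz estimate follows. It also follows that $|\mathcal Gv|\le C\|p\|$.

\emph{Step 3: the equation.} Let $s<s+h\le T$, and consider the problem with horizon $s+h$. By Theorems~\ref{thm:bsde} and~\ref{thm:main} and Lemma~\ref{lem:drift}, the process $U(t)=v(s+h-t,\rho(t),H(t))$ has $\Px^*$-drift rate $-\mathcal Gv(s+h-t,\rho(t),H(t))$. Both $U$ and its drift rate are bounded by $C\sup_tL^p(t)$, which is integrable. Therefore
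\[
\Ex^*[U(h)]=v(s+h,p,z)-\Ex^*\int_0^h\mathcal Gv(s+h-t,\rho(t),H(t))\,dt .
\]
On the other hand, Lemma~\ref{lem:ito} with $u=h$ gives
\[
\Ex^*[U(h)]=v(s,pe^{hQ},z)+\Ex^*\int_0^h\mathcal A_{h-t}v(s,\rho(t),H(t))\,dt .
\]
By continuity and dominated convergence, as $h\downarrow0$,
\[
v(s+h,p,z)-v(s,pe^{hQ},z)=h\,(\mathcal A_0v+\mathcal Gv)(s,p,z)+o(h).
\]
If $p\in\Dom(Q)$, then (C1) and (C3) give $v(s,pe^{hQ},z)-v(s,p,z)=h\,Dv[pQ]+o(h)$. So the right derivative of $v$ in $s$ exists and equals the right side of \eqref{eq:hjb}. This right side and $v$ are continuous in $s$. Hence $v$ is $C^1$ in $s$ and solves \eqref{eq:hjb}.

\emph{Step 4: uniqueness.} Let $w$ be a classical solution. For $p\in\mathcal P\cap\Dom(Q)$, the function $(s,u)\mapsto w(s,pe^{uQ},z)$ has continuous partial derivatives. The chain rule gives
\begin{equation}\label{eq:flow}
w(s-h,pe^{hQ},z)-w(s,p,z)=-\int_0^h(\mathcal A_0w+\mathcal Gw)(s-u,pe^{uQ},z)\,du .
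\end{equation}
The averages $h^{-1}\int_0^hpe^{uQ}du$ show that $\mathcal P\cap\Dom(Q)$ is dense in $\mathcal P$. So \eqref{eq:flow} holds for all $p\in\mathcal P$.

Fix an initial law $p$ and put $U(t):=w(T-t,\rho(t),H(t))$. For a partition $(t_j)$ with step $h$, split $U(t_{j+1})-U(t_j)$ at the intermediate value $w(T-t_{j+1},\rho(t_j)e^{hQ},H(t_j))$. Apply Lemma~\ref{lem:ito} to one part and \eqref{eq:flow} to the other. Now sum over $j$ and let $h\to0$. The integrands converge by (C1) and are dominated by a multiple of $\sup_{t'\le t}L(t')$. The terms in $\mathcal A_0w$ cancel, leaving
\[
dU=U(t-)\Big\{-G_H(y^w,\nu^w)\,dt+(y^w-\bar H)^\top\Sigma_H^+dR^*+\sum_i(\nu_i^w-1)\,d\Upsilon_i^*\Big\}.
\]
By Lemma~\ref{lem:paths}, $U$ and its left limits are positive, and $U(T)=L(T)$. By Lemma~\ref{lem:drift}, $Y:=\ln(U/L)$ solves \eqref{eq:bsde}. Since $e^Y\le C_w$, Theorem~\ref{thm:bsde} gives $w(T,p,z)=v(T,p,z)$. The same argument applies to every shorter horizon.
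\end{proof}

We close with an error bound for finite-state approximations. Let $I^N$ equal $I$ until $I$ first enters $\{N,N+1,\dots\}$, and let $I^N$ stay at $N$ from then on. Let $v^N$ and $\pi^N$ be the value function and the optimal strategy of the model with chain $I^N$. We regard $\pi^N$ as a function of the observations $(R,H)$, so it can be used in the true model.

\begin{corollary}\label{cor:trunc}
Assume {\rm(B$_+$)}, let $p$ be the law of $I(0)$, and put $\varepsilon_N:=\Px(\max_{t\le T}I(t)\ge N)$. Then $v^N$, evaluated at horizon $T$ and the law of $I^N(0)$, differs from $v(T,p,z)$ by at most $C\varepsilon_N$. Moreover,
\[
0\le\Ex\big[X^{\pi^N}(T)^{-\gamma}\big]-v(T,p,z)\le C\varepsilon_N^2 .
\]
\end{corollary}

\begin{proof}
Let $\xi_0:=\mathbf E_p[\Lambda_T(I^N)]$, $\xi_1:=L(T)$ and $\varphi(\epsilon):=\Phi(\xi_\epsilon)$. By \eqref{eq:mom} and Minkowski's inequality, the $L^j(\Px^*)$-norm of $\xi_1-\xi_0$ is at most $C_j\varepsilon_N$. Each $\xi_\epsilon$ is a mixture of the variables $\Lambda_T(\iota)$. So, as in Step 1 above, $\hat\Ex^\epsilon|\eta_\epsilon|^3\le C\varepsilon_N^3$ for $\epsilon\in[0,1]$. Lemma~\ref{lem:second} gives $|\varphi'|\le C\varepsilon_N$, $|\varphi''|\le C\varepsilon_N^2$, and
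\[
\varphi(0)+\varphi'(0+)=\Ex^*\big[\xi_1X^{\pi^N}(T)^{-\gamma}\big].
\]
Taylor's formula proves both claims.
\end{proof}

\appendix
\section{Proofs of some auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Let $E_N$ be the set of chain paths that stay in $\{1,\dots,N\}$ on $[0,T]$. The quantity $\Ex^*\sup_t\Lambda_t(\iota)$ is bounded over $\iota\in E_N$. Hence $\mathbf E_p[\sup_t\Lambda_t(I)\idc_{E_N}]<\infty$ a.s. The chain has no fixed jump times. By dominated convergence, the contribution of $E_N$ to $\rho$ is therefore r.c.l.l.\ and has exactly the stated jumps.

Apply Doob's inequality to the contribution of $E_{N'}\setminus E_N$ and let $N'\to\infty$. This gives
\[
\Px^*\Big(\sup_t\mathbf E_p[\Lambda_t(I)\idc_{E_N^c}]>\kappa\Big)\le\mathbf E_p[\idc_{E_N^c}]/\kappa .
\]
The right side tends to zero because $I$ does not explode. The supremum decreases in $N$, so the contributions of $E_N$ converge to $\rho$ in $\ell^1$, uniformly in $t$, a.s. Finally, $\|\rho\|=L^p$ is a martingale with positive terminal value, so its paths are bounded away from zero.
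\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $\hat R$ and $\hat\Upsilon$ be $R$ and $H$ compensated under $\hat\Px$. For $\eta\in L^2(\hat\Px)$, let $\eta(t):=\hat\Ex[\eta\mid\FM_t]$. Applying Lemma~\ref{lem:mrt} to $K(t)\eta(t)$ and dividing by $K(t)$ gives $d\eta(t)=a^\top d\hat R+c^\top d\hat\Upsilon$ for some predictable $a,c$. Put
\[
\Theta:=\Sigma_H+\diag\Big(\frac{\hat\lambda_i}{(1-\pi_i)^2}\Big),\qquad u_i:=(\Sigma_Ha)_i-\frac{\hat\lambda_ic_i}{1-\pi_i},\qquad\phi:=\Theta^+u .
\]
Decompose $\eta(t)-\hat\Ex[\eta]=M(t)+N(t)$, where
\[
dM=\sum_i\phi_i\Big(d\hat R_i-\frac{d\hat\Upsilon_i}{1-\pi_i}\Big),\qquad dN=a'^\top d\hat R+c'^\top d\hat\Upsilon,
\]
with $a'=a-\phi$ and $c_i'=c_i+\phi_i/(1-\pi_i)$. The choice of $\phi$ gives
\begin{equation}\label{eq:orth}
(\Sigma_Ha')_i=\frac{\hat\lambda_ic_i'}{1-\pi_i},\qquad
a^\top\Sigma a+\sum_i\hat\lambda_ic_i^2=\phi^\top\Theta\phi+a'^\top\Sigma a'+\sum_i\hat\lambda_ic_i'^2 .
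\end{equation}
So $M$ and $N$ are orthogonal square integrable martingales. We define
\[
\mathcal Q_\xi(\eta):=\hat\Ex[M(T)^2]=\hat\Ex\int_0^Tu^\top\Theta^+u\,dt .
\]

(a) Multiply the integrands of $M$ and $N$ by the indicator of the set where $|a|$, $|c|$, $|\phi|$ and all $|\phi_i|/(1-\pi_i)$ are at most a given level. Then stop the two integrals when one of them becomes large. This gives bounded martingales $\tilde M$ and $\tilde N$ whose terminal values are arbitrarily close to $M(T)$ and $N(T)$ in $L^2(\hat\Px)$. The first identity in \eqref{eq:orth} is preserved.

Let $\tilde\phi$ be the integrand of $\tilde M$. For small $|\epsilon|$, the strategy $\pi'=\pi+\epsilon\alpha\tilde\phi/(1+\epsilon\alpha\tilde M(t-))$ is admissible. By \eqref{eq:ratio} and \eqref{eq:foc}, $X^{\pi'}=X(1+\epsilon\alpha\tilde M)$. Writing $\tilde M,\tilde N$ also for their terminal values, we obtain
\begin{align*}
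\frac{\Phi(\xi(1+\epsilon\eta))}{\Phi(\xi)}&\le\hat\Ex\big[(1+\epsilon\eta)(1+\epsilon\alpha\tilde M)^{-\gamma}\big]\\
&=1+\epsilon\hat\Ex[\eta]+\gamma\alpha\epsilon^2\hat\Ex\big[\tfrac12\tilde M^2-\eta\tilde M\big]+O(|\epsilon|^3).
\end{align*}

For the lower bound, take any $\pi'\in\U$ and put $x=X^{\pi'}/X$. By \eqref{eq:ratio}, \eqref{eq:foc} and \eqref{eq:orth}, the positive process $x(1+\epsilon\tilde N)$ has zero $\hat\Px$-drift rate. Hence $\hat\Ex[x(T)(1+\epsilon\tilde N)]\le1$. H\"older's inequality then gives
\[
\hat\Ex\big[(1+\epsilon\eta)^\alpha(1+\epsilon\tilde N)^{1-\alpha}\big]\le\hat\Ex\big[(1+\epsilon\eta)x(T)^{-\gamma}\big]^\alpha .
\]
Minimize over $\pi'$ and expand, using $1-\alpha=\gamma\alpha$ and $\hat\Ex[\tilde N]=0$. The result is
\[
\frac{\Phi(\xi(1+\epsilon\eta))}{\Phi(\xi)}\ge1+\epsilon\hat\Ex[\eta]-\frac{\gamma\alpha}2\epsilon^2\,\hat\Ex\big[(\eta-\hat\Ex[\eta]-\tilde N)^2\big]+O(|\epsilon|^3).
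\]
As $\tilde M\to M(T)$ and $\tilde N\to N(T)$, both coefficients of $\epsilon^2$ tend to $-\gamma\alpha\mathcal Q_\xi(\eta)/2$. This proves (a).

(b) By Lemma~\ref{lem:static}(c), the third moment bound and H\"older's inequality, $K^j(T)\eta_j^l\to K(T)\eta^l$ in $L^1(\Px^*)$ for $l=0,1,2$. In particular, the means and variances converge.

Apply Doob's inequality and the last part of Lemma~\ref{lem:mrt} to the $\Px^*$-martingales $K^j(t)$ and $K^j(t)\eta_j(t)$. It follows that $\hat b^j,\hat\lambda^j,a^j,c^j$ converge in measure to $\hat b,\hat\lambda,a,c$. Equation \eqref{eq:foc} is the first-order condition of a strictly convex problem in $\pi$, and its unique solution depends continuously on $(\hat b,\hat\lambda)$. Hence $\pi^j$, $u^j$ and $(\Theta^j)^+$ also converge in measure. By \eqref{eq:orth},
\[
0\le K^j(T)\,u^{j\top}(\Theta^j)^+u^j\le K^j(T)\Big(a^{j\top}\Sigma a^j+\sum_i\hat\lambda_i^j(c_i^j)^2\Big).
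\]
The $dt\otimes d\Px^*$-integral of the right side is $\Phi(\xi_j)$ times the variance of $\eta_j$ under $\hat\Px^j$. It therefore converges to the integral of the limit. The generalized dominated convergence theorem gives $\mathcal Q_{\xi_j}(\eta_j)\to\mathcal Q_\xi(\eta)$.

(c) For $0<\epsilon<1$ we have $|\eta_\epsilon|\le1/\min(\epsilon,1-\epsilon)$ and $\xi_{\epsilon+h}=\xi_\epsilon(1+h\eta_\epsilon)$. By (a), the function $\Phi(\xi_\epsilon)$ has a second-order expansion at every point of $(0,1)$, with the stated coefficients. By (b), these coefficients are continuous. Subtract a double primitive of the stated second derivative. The difference is continuous and has zero second symmetric derivative everywhere. By Schwarz's theorem it is affine, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
The Markov property of $I$ gives $\varrho_k(t)=\mathbf E_p[\Lambda_t(I)\idc_{\{I(u)=k\}}]$. By \eqref{eq:mom}, the stochastic Fubini theorem applies. It shows that, coordinate by coordinate,
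\[
d\varrho=\sum_{i,j}(\Sigma_H^+)_{ij}\,((b_i-1)\rho)e^{hQ}\,dR_j^*+\sum_i((\lambda_i-1)\rho)e^{hQ}\,d\Upsilon_i^* .
\]
Let $\varrho^N_k:=(\varrho_k+N^{-2})\idc_{\{k\le N\}}$. This process lives in an open finite-dimensional orthant, on which $w$ is $C^2$. So the usual It\^o formula applies to $w(s,\varrho^N,H)$.

Each coefficient of $d\varrho^N$ is dominated coordinatewise by a constant multiple of $\varrho^N$. By (C2), all integrands in It\^o's formula are then bounded by a constant multiple of $1+L^p$. They converge as $N\to\infty$ by (C1). We pass to the limit by dominated convergence. Euler's identities $Dw[\varrho]=w$ and $D^2w[\varrho,\cdot\,]=0$ reduce the $dt$-term to $\mathcal A_hw$. The bound on the integrands follows from (C2) and $\|\varrho\|=L^p$.
\end{proof}

\end{document}
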